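# Learning What to Fear at the Rate $\sqrt{\log N}/N$

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with *intrinsic fear* is penalized for entering states that a learned classifier marks as dangerous. Lipton et al. state that learning this classifier from $N$ samples costs $O(d/N)$ in return, where $d$ is its VC dimension. That rate can be justified if the data cover every policy, but it fails in general. If the data cover only one good policy, the best bound we know is $O(d\log N/N)$, obtained by pessimistic planning. We show that with $N$ offline and $N$ on-policy labels, the minimax rate is $\Theta(\sqrt{\log N}/N)$. The upper bound holds for every VC class and every discounted MDP with finitely many actions. Its leading term matches our lower bound up to a factor $O(\log 2d)$.

## 1 Introduction

A classifier used as a penalty is tested on states chosen by a planner that knows the classifier. The planner may walk into dangers that the classifier missed. It may also avoid states that were wrongly condemned, so that those errors are never corrected. How much return is lost in this way?

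Lipton et al. [1] introduced intrinsic fear and addressed this question in their Theorem 2. When the planner uses the true discount factor, their bound on the loss is

$$O\!\left(\lambda\,\frac{d+\log(1/\delta)}{N}\right),\tag{1}$$

where $\lambda$ is the size of the penalty. Their proof transfers a classification bound between the state distributions of different policies. This is legitimate if the data cover every policy. Without a coverage assumption, (1) is false (Section 4).

Later work in offline reinforcement learning asks only that the data cover one comparator policy, with density ratio at most $C$. Its principle of planning against the worst consistent model [2, 3, 4] gives a loss of $O(\lambda Cd\log n/n)$ from $n$ offline labels. This principle makes no use of the labels an agent collects while acting.

**In this paper**, we determine what those labels are worth. First, with $n$ offline and $m$ on-policy labels, we give an algorithm whose loss has leading term

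$$\lambda\, d\log(2d)\sqrt{\frac{C\log n}{nm}}.$$

For $n=m$, this replaces the factor $C\log n$ by its square root, at the price of $\log 2d$. Second, we prove a lower bound that matches it up to $\log 2d$. In particular, no algorithm attains (1) under single-policy coverage, and no offline algorithm attains our rate. The appendix recovers (1) under all-policy coverage and treats the shorter planning horizons considered in [1].

## 2 Localized fear

Consider an MDP $(\mathcal S,\mathcal A,\mathcal T,\mathcal R,\gamma)$ with a fixed start distribution, rewards in $[0,1]$ and $\gamma<1$. At least one of $\mathcal S$ and $\mathcal A$ is finite. As in the analysis of [1], the planner knows the MDP, and only the danger set must be learned. Policies may be randomized and history dependent.

We identify classifiers with subsets of $\mathcal S$. The danger set $F$ lies in a known class $\mathcal F$ of VC dimension at most $d$, where $d\ge1$. For $\lambda>0$, define

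$$\omega^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t\in\cdot),\qquad \eta(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r_t,\qquad \eta_f(\pi)=\eta(\pi)-\lambda\,\omega^\pi(f).$$

The learner receives $n$ independent states from an unknown distribution $\mu$. Then, in each of $m$ rounds, it chooses a policy $\pi_t$ and receives a state $y_t\sim\omega^{\pi_t}$. Every state is labeled by its membership in $F$. The goal is a policy with large $\eta_F$.

**Definition 2.1.** A policy $\pi$ is *$C$-covered* if $\omega^\pi(E)\le C\mu(E)$ for every measurable $E$.

Write $\mu_0(E)=\mu(E\setminus F)$ for the *safe mass* of $E$. The letter $c$ denotes absolute constants. We assume the usual measurability conditions for VC classes and planners.

The algorithm is pessimistic only inside a region of small safe mass, where classification bounds have a smaller logarithm. It ignores danger elsewhere until an on-policy sample proves it wrong. Two devices make this work. *Sieves* choose the region so that it rarely has to be revised. *Pieces* allow the offline data to be reused across revisions.

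**Sieves.** A sieve has a region $R\subseteq\mathcal S$, a threshold $\theta>0$, a cap $J'$, and $q$ blocks of $u$ offline samples each. The *trace* of $f$ on a block $X=(X_1,\dots,X_u)$ is $\{i:X_i\in(f\cap R)\setminus F\}$. The learner can compute it because the block is labeled. For $W\subseteq\mathcal F$, put

$$Z_X(W)=\sum_{T}2^{-|T|},\qquad W_x=\{f\in W:x\in f\},$$

where $T$ ranges over the distinct traces of members of $W$.

A block is *overfull* if more than $J'$ of its entries lie in $R\setminus F$. It *votes* for $x\in R$ if it is overfull or if $Z_X(W_x)\ge e^{-\theta}Z_X(W)$. Let $B(W)$ be the set of $x\in R$ with at least $q/2$ votes. A sieve outputs $B(W)$, for the current $W$, when it is started and whenever it is *refreshed*.

**Pieces.** Suppose a sieve has output $B_1,\dots,B_t$. Let $E_r=B_r\setminus\bigcup_{r'<r}B_{r'}$. Split $\{1,\dots,t\}$ into consecutive intervals whose lengths are the powers of two in the binary expansion of $t$, largest first. The union of the $E_r$ over such an interval of length $2^i$ is a current *piece of level $i$*. The following facts are immediate.

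- The current pieces partition $B_1\cup\dots\cup B_t$ and have distinct levels.
- Each output creates exactly one piece, and may retire others.
- The level-$i$ pieces ever created are pairwise disjoint, and there are at most $t/2^i$ of them.

**Parameters.** For $\delta\in(0,1/2)$, let

$$\Gamma=\min\Big\{\log(e|\mathcal S|),\ \frac{\log(e|\mathcal A|)}{1-\gamma}\Big\},\qquad \kappa=\Big(\frac{4nm}{\delta}\Big)^{\Gamma},\qquad \ell=\log(2d\log\kappa).$$

Thus $\ell\ge1$, and $\ell$ is doubly logarithmic in $n$ and $m$. Given a tuning parameter $K\ge1$, set

$$k_0=\Big\lfloor\frac{2d\log(16n+1)}{K}\Big\rfloor,\qquad k=4(k_0+1),\qquad q=\Big\lceil32\Big(k\log(2m\kappa)+\log\frac k\delta\Big)\Big\rceil,$$

$$u=\Big\lfloor\frac n{4q}\Big\rfloor,\qquad Q=768\,qd\log_2(n+2),\qquad J=4kQe^K,\qquad i_0=\lceil\log_2 2d\rceil.$$

These choices give $\log k\le c\ell$, $\log Q\le c\ell$ and $\log(J+1)\le K+c\ell$.

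A *color* is a pair of integers $(j,i)$ with $0\le j\le\log_2k$ and $0\le i\le i_0+j$. Put

$$a_j=2^{-j/2}dK+d\ell+\log\frac1\delta,\qquad \Sigma=\sum_{\text{colors }(j,i)}\sqrt{a_j},\qquad n_j=\frac{n\sqrt{a_j}}{4\Sigma}.$$

Use at most half of the offline data to form $q$ *outer* blocks and $q$ *inner* blocks. From the other half, give each color $(j,i)$ its own *batch*, whose size is an independent Poisson variable with mean $n_j$. The algorithm fails if the data run out.

> **Algorithm 1: Planning with localized fear**
>
> Set $W=\mathcal F$. Start the *outer sieve*, with region $\mathcal S$, threshold $K$, cap $16n$ and the outer blocks. Maintain *cells* as follows.
>
> - An outer piece of level $i\le i_0$ is a cell of color $(0,i)$.
> - When an outer piece $R$ of level $i_0+j$, $j\ge1$, is created, start an *inner sieve* with region $R$, threshold $\theta_j=2^{-j/2}\log(J+1)$, cap $J$ and the inner blocks. Its level-$i$ pieces are cells of color $(j,i)$. Retiring $R$ retires this sieve and its cells.
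>
> For $t=1,\dots,m$:
>
> 1. Let $U_t$ be the union of the current cells.
> 2. In each current cell, inspect the points of the batch with that cell's color. Let $V_t$ be the set of $f\in\mathcal F$ that contain none of the safe points found.
> 3. Choose $\pi_t$ to maximize $\inf_{f\in V_t}\eta_{f\cap U_t}(\pi)$ to within $\lambda/m$. Observe $y_t$.
> 4. If $y_t\in F\setminus U_t$, call it a *surprise* and replace $W$ by $W_{y_t}$. If the surprise lies in a current outer piece, refresh that piece's inner sieve. If it lies in none, refresh the outer sieve.
>
> Return the policy $\hat\pi$ that picks $t$ uniformly at the start and follows $\pi_t$.

Line 4 is well defined, because an outer piece without an inner sieve is contained in $U_t$.

## 3 Analysis

The parameter $K$ balances two costs. Pessimism costs about $dK/n$, and there are about $d\log n/K$ surprises in $m$ rounds.

**Theorem 1.** *Let $n,m\ge1$, $C\ge1$ and $\delta\in(0,1/2)$. There is a learner such that, for every $F\in\mathcal F$ and every $\mu$, with probability at least $1-\delta$, every $C$-covered policy $\pi$ satisfies*

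$$\eta_F(\pi)-\eta_F(\hat\pi)\le\lambda\Delta,$$

*where*

$$\Delta=c\left[d\log(2d)\sqrt{\frac{C\log(2n)}{nm}}+\frac{C\ell^4\big(d\ell+\log\frac1\delta\big)}{n}+\frac{\log\frac1\delta}{m}\right].$$

**Proof.** If $n<12\log(1/\delta)$, we can take $\Delta\ge2$. Any policy within $\lambda$ of optimal for $\eta$ then satisfies the claim.

Otherwise, run Algorithm 1. The total batch size is Poisson with mean $n/4$, so the data run out with probability at most $e^{-n/12}\le\delta$. We charge this probability once, and analyze the algorithm with an unlimited supply for the batches. The batches are then independent Poisson processes with intensities $n_j\mu$. Throughout, $F\in W$ and $F\in V_t$.

*Step 1: two properties of a sieve.* We claim the following.

**(a)** Suppose that $W$ only shrinks and always contains $F$. Suppose also that before each refresh, $W$ is replaced by $W_y$ for some $y\in R$ outside the sieve's last output. Then there are at most $2d\log(J'+1)/\theta$ refreshes.

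**(b)** Fix $R$ and $W\ni F$ independently of the blocks, with $n\mu_0(R)\le J'/16$. With probability at least $1-e^{-q/32}$,

$$n\mu_0(B(W))\le Qe^\theta.\tag{2}$$

For (a), consider the sum of $\log Z_X(W)$ over the blocks that are not overfull. The trace of $F$ is empty, so $Z_X(W)\ge1$. Sauer's lemma gives $Z_X(W)\le(J'+1)^d$. The sum therefore lies in $[0,qd\log(J'+1)]$, and none of its terms ever increases. More than $q/2$ blocks did not vote for $y$, so the sum falls by at least $q\theta/2$ between consecutive outputs. This proves (a).

For (b), draw a block $Y$ of $u+1$ points, and let $Y^{-i}$ omit the $i$th point. Let $\mathcal H$ be the set of traces of $W$ on $Y$, and put $Z=Z_Y(W)\ge1$. If $Y_i\in R\setminus F$, then

$$Z_{Y^{-i}}(W_{Y_i})=2\sum_{T\in\mathcal H:\ i\in T}2^{-|T|},\qquad Z\le\tfrac32Z_{Y^{-i}}(W).$$

The inequality holds because a trace on $Y^{-i}$ has at most two extensions, with relative weights $1$ and $1/2$. Hence

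$$\sum_{i:\ Y_i\in R\setminus F}\frac{Z_{Y^{-i}}(W_{Y_i})}{Z_{Y^{-i}}(W)}\le3\sum_{T\in\mathcal H}\frac{2^{-|T|}}{Z}\,|T|\le3\log_2\frac{|\mathcal H|}{Z}\le3d\log_2(u+2).$$

The middle step is Jensen's inequality for the probabilities $2^{-|T|}/Z$. By exchangeability, and since $u+1\ge n/(4q)$,

$$\mathbb E_X\int_R\frac{Z_X(W_x)}{Z_X(W)}\,\mu_0(dx)\le\frac{3d\log_2(u+2)}{u+1}\le\frac{Q}{64n}.$$

Call a block *good* if it is not overfull and this integral is at most $Q/(4n)$. By Markov's inequality, each condition fails with probability at most $1/16$. By Hoeffding's inequality, fewer than $q/4$ blocks fail to be good, with probability at least $1-e^{-q/32}$.

On this event, every point of $B(W)$ has at least $q/4$ votes from good blocks. Each good block votes for a set of safe mass at most $e^\theta Q/(4n)$. Counting votes gives (2).

*Step 2: there are fewer than $k$ surprises.* By (a), the outer sieve is refreshed at most $k_0$ times. It therefore creates at most $(k_0+1)/(2d\,2^j)$ pieces of level $i_0+j$. Again by (a), the inner sieve of such a piece is refreshed at most $2d\,2^{j/2}$ times. Each surprise causes one refresh, so their number is at most

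$$k_0+(k_0+1)\sum_{j\ge1}2^{-j/2}<k.$$

Each surprise creates one cell, so at most $k$ cells are ever created. An inner sieve has at most $2d\,2^{j/2}+1\le2^{i_0+j}$ outputs, so its cells have valid colors.

*Step 3: with probability at least $1-2\delta$, every output of every sieve satisfies (2).* Property (b) does not apply directly, because the surprises depend on the blocks. We use a change of measure.

There is a fixed probability measure $\rho$ with the following property. Each on-policy draw can be marked *regular* or *exceptional* so that, given the past, it is exceptional with probability at most $\delta/m$, and

$$\mathbb P(y_t\in E\text{ and }y_t\text{ is regular}\mid\text{past})\le\kappa\rho(E)\quad\text{for all }E.\tag{3}$$

If $\Gamma=\log(e|\mathcal S|)$, take $\rho$ uniform and mark every draw regular. Otherwise, let $\rho$ be the visitation distribution of the uniformly random policy. A draw from $\omega^{\pi_t}$ is the state at an independent geometric time. Mark it regular if that time is less than $h=\lceil\log(m/\delta)/(1-\gamma)\rceil$. The exceptional probability is $\gamma^h\le\delta/m$. On the first $h$ steps, the likelihood ratio of any policy to the uniform policy is at most $|\mathcal A|^h\le\kappa$. This proves (3).

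Fix a sequence $\sigma$ of $r<k$ states in $F$, possibly empty. Let $W^\sigma$ be the set of hypotheses containing all its entries. Run the outer sieve along $\sigma$, restricting $W$ at every entry and refreshing at the entries outside all current outer pieces. The resulting pieces depend only on $\sigma$ and the outer blocks. By (a), there are at most $k_0+1$ of them.

Call $\sigma$ *bad* if $B(W^\sigma)$ violates (2) for the outer sieve, or for the inner sieve on a resulting piece $R$ that has level above $i_0$ and satisfies $n\mu_0(R)\le J/16$. Apply (b), conditioning on the outer blocks in the second case. For fixed $\sigma$,

$$\mathbb P(\sigma\text{ is bad})\le ke^{-q/32}\le\delta(2m\kappa)^{-k}.$$

Now condition on all blocks and fix rounds $t_1<\dots<t_r$. By (3), the probability that these draws are regular and form a bad sequence is at most $\kappa^r\rho^{\otimes r}(\text{bad sequences})$. Average over the blocks and sum over the choices of rounds. The probability of any regular bad subsequence is at most

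$$\sum_{r<k}(m\kappa)^r\,\delta(2m\kappa)^{-k}\le\delta.$$

So, with probability at least $1-2\delta$, no prefix of the actual sequence of surprises is bad. All outer outputs then satisfy (2). Consequently every outer piece has $n\mu_0(R)\le(k_0+1)Qe^K=J/16$, and all inner outputs satisfy (2) as well.

*Step 4: the cost of pessimism.* Cells of the same color are pairwise disjoint over the entire run. A batch influences the algorithm only through its points in cells of its own color. Restrictions of a Poisson process to disjoint sets are independent. By induction over the cells, when a cell $E$ of color $(j,i)$ is created, its batch restricted to $E$ is still Poisson with intensity $n_j\mu|_E$, conditionally on everything inspected so far.

We use the classical bound [5]: given $T$ independent points from a distribution $\nu$, with probability at least $1-\delta'$, every $f\in\mathcal F$ containing none of them has

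$$\nu(f)\le \frac{c\,\big(d\log(2+T)+\log(1/\delta')\big)}{T}.$$

Put $v=n_j\mu_0(E)$. With conditional probability at least $1-\delta/k$, every $f$ that avoids the safe batch points in $E$ satisfies

$$n_j\mu_0(f\cap E)\le c\big(d\log(2+v)+\log(2k/\delta)\big).\tag{4}$$

This is trivial if $v\le8\log(2k/\delta)$. Otherwise there are at least $v/2$ safe points, except with probability $e^{-v/8}\le\delta/(2k)$. Applying the classical bound to $\lceil v/2\rceil$ of them, with $\nu=\mu(\cdot\mid E\setminus F)$, gives (4).

Thus (4) holds for all cells with probability at least $1-\delta$. On the event of Step 3, $v\le kQe^\theta$, where the threshold of the cell's sieve satisfies $\theta\le2^{-j/2}K+c\ell$. The right side of (4) is then at most $ca_j$. At most one cell of each color is current, so for every $t$ and every $f\in V_t$,

$$\mu_0(f\cap U_t)\le\sum_{(j,i)}\frac{ca_j}{n_j}=\frac{4c\Sigma^2}{n}.$$

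There are $O(\ell^2)$ colors, and $\sum_{j\ge0}(i_0+j+1)2^{-j/4}=O(\log2d)$. Therefore

$$\Sigma\le c\sqrt{dK}\log(2d)+c\,\ell^2\sqrt{d\ell+\log(1/\delta)},$$

and

$$\mu_0(f\cap U_t)\le\alpha:=\frac cn\Big(dK\log^2(2d)+\ell^4\big(d\ell+\log\tfrac1\delta\big)\Big).\tag{5}$$

*Step 5: the return.* Let $p_t=\omega^{\pi_t}(F\setminus U_t)$, and let $\xi_t$ indicate a surprise in round $t$. Since $\mathbb E[e^{-\xi_t}\mid\text{past}]\le e^{-p_t/2}$, we have $\mathbb E\exp\sum_t(p_t/2-\xi_t)\le1$. By Markov's inequality and Step 2, with probability at least $1-\delta$,

$$\sum_tp_t\le2k+2\log(1/\delta).$$

Let $\pi$ be $C$-covered. By (5), $\omega^\pi(f\cap U_t)\le\omega^\pi(F)+C\alpha$ for every $f\in V_t$. Since $F\in V_t$,

$$\begin{aligned}\eta_F(\pi_t)&=\eta_{F\cap U_t}(\pi_t)-\lambda p_t\\&\ge\inf_{f\in V_t}\eta_{f\cap U_t}(\pi)-\lambda/m-\lambda p_t\\&\ge\eta_F(\pi)-\lambda\,(C\alpha+1/m+p_t).\end{aligned}$$

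Averaging over $t$ gives

$$\eta_F(\pi)-\eta_F(\hat\pi)\le\lambda C\alpha+\frac{c\lambda}{m}\Big(\frac{d\log(2n)}{K}+\log\frac1\delta\Big).\tag{6}$$

Now take

$$K=\max\Big\{1,\ \frac1{\log 2d}\sqrt{\frac{n\log(2n)}{Cm}}\Big\}.$$

When $K=1$, the term $Cd\log^2(2d)/n$ is absorbed by $Cd\ell^5/n$. The total failure probability is at most $5\delta$. Replacing $\delta$ by $\delta/5$ changes only the constants. ∎

The leading term does not depend on $\mathcal S$, $\mathcal A$ or $\gamma$. Inequality (6) holds for all $C$ at once, so $C$ is needed only for tuning. It also bounds the average loss of the policies deployed during learning.

## 4 Environments

We give two environments. The first shows that (1) needs a coverage assumption. The second shows that the rate in Theorem 1 is the best possible.

**Two rooms.** The states are $0$ and $1$, the agent starts at $0$, and each action selects the next state. State $s$ pays $s/2$. Let $\lambda=1$, $F=\varnothing$ and $\mathcal F=\{\varnothing,\{1\}\}$. The optimal policy for the fear model $\{1\}$ stays at $0$. That model has zero empirical risk on any number of samples from its own policy, yet the policy loses $\gamma/2$.

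Theorem 2 of [1] averages the loss over the learned policy's visitation distribution, whereas we use the start distribution. In this example the two coincide. For stationary policies in general, their loss is at least $1-\gamma$ times ours.

**Side doors.** Fix integers $D,r\ge1$, and put $b=2^r$ and $h=Dr$. There are $d$ binary decision trees. The agent starts at the root of each with probability $p/d$, and otherwise in an absorbing sink. In tree $i$, its first $h$ binary actions spell a word $v\in[b]^D$. The last action leads to an absorbing *door* $(i,x)$, where $x$ is uniform on

$$\operatorname{Sib}(v)=\{v_1\cdots v_{j-1}a:\ 1\le j\le D,\ a\in[b],\ a\ne v_j\}.$$

All rewards are zero. For $z=(z_1,\dots,z_d)\in([b]^D)^d$, let $F_z$ consist of the doors $(i,x)$ for which $x$ is a prefix of $z_i$. Two doors of the same tree cannot be shattered, while one door from each tree can. So this class has VC dimension $d$.

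The set $\operatorname{Sib}(v)$ contains no prefix of $z_i$ if $v=z_i$, and exactly one otherwise. Put $w=p\gamma^h/(dD(b-1))$. For every policy,

$$\omega^\pi(i,x)=w\,\mathbb P_\pi(x\in\operatorname{Sib}(v)\mid i),\qquad \eta_{F_z}(\pi)=-\lambda w\sum_{i=1}^d\mathbb P_\pi(v\ne z_i\mid i).\tag{7}$$

**Theorem 2.** *Let $\gamma\in[1/2,1)$, $C\ge2$ and $d\ge1$. Suppose that $L=\log(n/(Cd))\ge80$ and $0\le m\le nL/(6C\log^2L)$. There are a finite MDP with two actions and a class of VC dimension $d$ with the following property. For every learner, there are $F$ and $\mu$ such that an optimal policy $\pi^*$ for $\eta_F$ is $C$-covered and, with probability at least $1/3$,*

$$\eta_F(\pi^*)-\eta_F(\hat\pi)\ge\frac{\lambda d}{1440}\min\left\{\frac{CL}{n},\ \sqrt{\frac{CL}{nm}}\right\}.$$

**Proof.** Let $K=\min\{L,\sqrt{nL/(Cm)}\}$, with $K=L$ if $m=0$. The hypotheses give $K\ge\max\{10,\log L\}$. Use the side-door environment with

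$$r=\lceil K/10\rceil,\qquad D=\lfloor L/K\rfloor,\qquad w=\frac{CK}{360n}.$$

Then $D\ge L/(2K)$, $4\le h\le L/5$, $\log b\ge K/15$ and $\log(eDb)\le2K$. Since $dw\le Le^{-L}$ and $Db\le2^h$,

$$p=dwD(b-1)\gamma^{-h}\le4^hLe^{-L},\qquad\text{so}\qquad 3\cdot2^hp\le3\cdot8^{L/5}Le^{-L}\le1.$$

*The offline distributions.* Let $\mu_*$ give mass $p/(Cd)$ to each decision state, mass $w/C$ to each door, and the remainder to the sink. There are fewer than $d2^h$ decision states and $2d2^h$ doors, and $dw\le p$. The sink therefore has mass at least $1-3\cdot2^hp/C\ge1/2$.

Obtain $\mu_z$ from $\mu_*$ by moving the mass of the $dD$ doors in $F_z$ to the sink. The policy that spells $z_i$ in tree $i$ is optimal and is $C$-covered by $\mu_z$. Draw $z$ uniformly, and give the learner the instance $(F_z,\mu_z)$.

*Offline information.* Every offline state is labeled safe. Only the sink contributes to the divergence from $\mu_*$, so $\mathrm{KL}(\mu_z\|\mu_*)\le2dDw/C$. The mutual information between $z$ and the offline data is therefore at most

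$$2ndDw/C=dDK/180.$$

*On-policy information.* Condition on the history before round $t$, including the learner's randomness. The state $y_t$ is then independent of $z$, so only its label is informative. Let $p_{i,x}$ be the posterior probability that $(i,x)\in F_z$, and let $H$ be the binary entropy function.

For each $v$, we have $\sum_{x\in\operatorname{Sib}(v)}p_{i,x}\le1$, and the sum has at most $Db$ terms. Using $H(a)\le a\log(e/a)$ and concavity,

$$\sum_{x\in\operatorname{Sib}(v)}H(p_{i,x})\le\log(eDb)\le2K.$$

By (7), each round contributes at most $2Kdw$ to the mutual information. Since $mCK/n\le L/K\le2D$, all rounds together contribute at most $dDK/90$.

*Conclusion.* The total information is at most $dDK/60\le\frac14dD\log b$. The $z_i$ are independent, so this also bounds $\sum_iI(z_i;\text{data})$. Let $\hat v_i$ be the word spelled by $\hat\pi$ in tree $i$. Fano's inequality gives

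$$\frac1d\sum_i\mathbb P(\hat v_i\ne z_i)\ge1-\frac14-\frac1h\ge\frac12.$$

By (7), the loss has mean at least $\lambda dw/2$ and never exceeds $\lambda dw$. It is therefore at least $\lambda dw/4$ with probability at least $1/3$. The same holds for some fixed $z$. ∎

Fix $d$, $C\ge2$, $\gamma\in[1/2,1)$, $\delta<1/3$, and a finite number of actions, at least two. As $n=m=N$ grows, Theorems 1 and 2 show that the minimax loss is

$$\Theta\!\left(\lambda\,\frac{\sqrt{\log N}}{N}\right).$$

With $m=0$, Theorem 2 shows that the rate $\lambda\log N/N$ of offline pessimism cannot be improved.

## 5 Related work

Single-policy coverage and planning against a set of plausible models are standard in offline reinforcement learning [2, 3]. Kalai and Kanade [4] optimize against the worst consistent member of a VC class, and obtain a $d\log n/n$ term for prediction with abstention. The offline baseline in Section 1 is this idea combined with the classical bound [5]. The offline case of Theorem 2 parallels the logarithmic lower bounds for proper learning [6].

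Hybrid reinforcement learning combines offline and online data [7, 8, 9], and is known to improve on either source alone in some settings. That work also learns the dynamics, and its rates are of order $N^{-1/2}$. Bennett, Misra and Kallus [10] learn a binary safety function from a VC class and remain safe during training. They assume a known safe policy, a bounded policy-cover dimension and a bounded disagreement coefficient.

Several of our tools adapt earlier ideas. A biased vote that trades one kind of error against another appears in apple tasting [11] and in the work of Sayedi, Zadimoghaddam and Blum [12]. Potentials defined on random samples were used for prediction with abstention by Goel et al. [13], and were developed further, including weighted versions, in [14, 15, 16]. Our sieves are in this tradition. The change of measure in Step 3 is in the spirit of smoothed online learning [17]. The saving from a classification bound inside a small region underlies the learners of Simon [18] and Hanneke [19]. The merging of pieces is the logarithmic method of Bentley and Saxe [20].

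**Key differences.** We assume no coverage of the deployed policies, and no bound on the disagreement coefficient or Littlestone dimension. To our knowledge, the $\sqrt{\log N}/N$ upper bound and its matching lower bound are new. The main difficulty is that fresh offline data cannot be spent on every surprise, since that would restore the full logarithm. Disjoint cells allow the same batches to be reused, and the inner sieves make the cost of reuse summable.

## 6 Conclusions

Under single-policy coverage, on-policy labels reduce the cost of learning a fear model from $\log N/N$ to $\sqrt{\log N}/N$. With equal numbers of offline and on-policy labels, no learner does better.

Several limitations remain. The leading terms of our bounds differ by a factor $\log2d$. The lower-order term in Theorem 1 becomes negligible only at very large sample sizes. The algorithm assumes known dynamics and noiseless labels, and we make no claim of computational efficiency. Finally, the distribution $\mu$ in Theorem 2 is not the visitation distribution of a policy. Requiring it to be one may permit a faster rate.

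## References

1. Z. Lipton, K. Azizzadenesheli, A. Kumar, L. Li, J. Gao, L. Deng. Combating reinforcement learning's Sisyphean curse with intrinsic fear. arXiv:1611.01211.
2. P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: a tale of pessimism. NeurIPS, 2021.
3. M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.
4. A. Kalai, V. Kanade. Towards optimally abstaining from prediction with OOD test examples. NeurIPS, 2021.
5. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
6. O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
7. Y. Song et al. Hybrid RL: using both offline and online data can make RL efficient. arXiv:2210.06718.
8. G. Li, W. Zhan, J. Lee, Y. Chi, Y. Chen. Reward-agnostic fine-tuning: provable statistical benefits of hybrid reinforcement learning. arXiv:2305.10282.
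9. R. Huang, D. Li, C. Shi, C. Shen, J. Yang. Augmenting online RL with offline data is all you need. arXiv:2505.13768.
10. A. Bennett, D. Misra, N. Kallus. Provable safe reinforcement learning with binary feedback. arXiv:2210.14492.
11. D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.
12. A. Sayedi, M. Zadimoghaddam, A. Blum. Trading off mistakes and don't-know predictions. NIPS, 2010.
13. S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119.
14. J. Yu, M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918.
15. E. Edelman, S. Goel. Reliable abstention under adversarial injections. arXiv:2602.20111.
16. M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.
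17. N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.
18. H. Simon. An almost optimal PAC algorithm. COLT, 2015.
19. S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.
20. J. Bentley, J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. Journal of Algorithms, 1980.

## Appendix: Extensions of Theorem 1

**The unshaped return.** Suppose an optimal policy $\pi^*$ for $\eta$ is $C$-covered and has $\omega^{\pi^*}(F)\le\epsilon$. On the event of Theorem 1,

$$\eta(\hat\pi)\ge\eta_F(\hat\pi)\ge\eta_F(\pi^*)-\lambda\Delta\ge\eta(\pi^*)-\lambda(\epsilon+\Delta).$$

This extends Theorem 1 of [1] from a perfect fear model to a learned one.

**A shorter planning horizon.** Let $\gamma_{plan}\le\gamma$ and $\beta=(1-\gamma)/(1-\gamma_{plan})$. Apply Theorem 1 with planning, sampling and coverage all defined using $\gamma_{plan}$. The weights $(1-\gamma)(\gamma^t-\gamma_{plan}^t)$ are nonnegative and sum to $1-\beta$. Hence the shaped return under $\gamma$ equals $\beta$ times the shaped return under $\gamma_{plan}$, plus $1-\beta$ times a number in $[-\lambda,1]$. The loss under $\gamma$ is therefore at most

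$$\lambda\,\frac{1-\gamma}{1-\gamma_{plan}}\,\Delta+(1+\lambda)\,\frac{\gamma-\gamma_{plan}}{1-\gamma_{plan}}.$$

This has the form of Theorem 2 of [1]. The factor $1+\lambda$ is the range of the shaped reward.

**Recovering (1) when all policies are covered.** Let $C_{\rm all}\in[1,\infty]$ be the least constant for which every policy is covered, and put $e_T=c(d+\log(1/\delta))/T$. Hanneke [19] gives a learner that, from $T$ independent labeled samples of any distribution $\nu$, returns a set $g$ with $\nu(g\triangle F)\le e_T$ with probability at least $1-\delta$.

Let $\pi_1$ be the output of Theorem 1. Apply Hanneke's learner to the offline data, and let $\pi_2$ be within $\lambda/n$ of optimal for the resulting fear model. Every policy's return is estimated to within $\lambda C_{\rm all}e_n$, so $\pi_2$ loses at most $2\lambda C_{\rm all}e_n+\lambda/n$.

Draw $m$ further states from the equal mixture of $\pi_1$ and $\pi_2$, and apply Hanneke's learner again. This estimates both returns to within $2\lambda e_m$. Choose the policy with the larger estimate. After rescaling $\delta$, with probability at least $1-\delta$, its loss against every $C$-covered policy is at most

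$$c\lambda\left(\min\Big\{\Delta,\ C_{\rm all}\frac{d+\log(1/\delta)}{n}\Big\}+\frac{d+\log(1/\delta)}{m}\right).$$

For $n=m=N$, this single learner attains (1) whenever $C_{\rm all}$ is bounded, and keeps the guarantee of Theorem 1 otherwise. It does not need to know $C_{\rm all}$.
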